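# An Approximation Scheme for Discovering Semiorders from Data

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In a bucket order, being tied is transitive. In data it often is not: neighboring items are indistinguishable while distant ones are clearly ordered. Semiorders capture this. Each item has a utility, and one item precedes another when their utilities differ by more than a threshold.

We give a deterministic polynomial-time approximation scheme (PTAS) for the semiorder closest in $L_1$ to an arbitrary pair order matrix. It rests on a general theorem. From the data and a bound $T$, one can compute polynomially many sets of items with the following property. Every compact class of strongly stochastically transitive matrices that is closed under copying items, and has optimal error at most $T$, contains a solution within $\varepsilon T$ of optimal whose initial segments are all among these sets.

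The theorem also gives a PTAS for mixtures of a fixed number of bucket orders with a common linear extension, and for Bradley–Terry models with a bounded ratio of strengths. In contrast, unless P = NP, there is no PTAS for arbitrary partial orders or for arbitrary strongly stochastically transitive matrices. The exponents in our running times grow exponentially in a power of $1/\varepsilon$.

**Keywords:** Ranking, semiorder, bucket order, approximation scheme

## 1. INTRODUCTION

Pairwise precedence data arise when fossil sites are dated, ratings are combined, or alternatives are compared in an experiment. Such data seldom justify a total order. Gionis, Mannila, Puolamäki and Ukkonen [10] proposed fitting a *bucket order*, a total order with ties, under the $L_1$ norm. They gave a randomized 9-approximation and suggested mixtures of bucket orders as a next step.

Suppose, for example, that fossil sites are spread evenly through time and that the dating method has limited resolution. No site can be separated from its neighbors, yet the first is much older than the last. Every bucket boundary is then artificial. The classical model for this situation is Luce's *semiorder* [16], in which $t$ precedes $u$ exactly when $x(u)-x(t)>1$ for some utilities $x$.

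Our main result is that the best semiorder for any pair order matrix can be approximated within $1+\varepsilon$, in deterministic polynomial time for each fixed $\varepsilon$ (Theorem 3). We know of no earlier approximation scheme for this problem. Semiorders are the partial orders that are also strongly stochastically transitive. We show that dropping either requirement rules out a PTAS unless P = NP (Theorem 1).

The scheme of Kenyon-Mathieu and Schudy [14] for total orders uses the fact that moving an item past $d$ others changes exactly those $d$ pairs. In a semiorder, an item can pass many others and change nothing. The pairs that do change involve items one threshold away. Those items interact with items one threshold further on, and so on through the whole order.

We proceed in two steps. The first replaces the $2^n$ possible initial segments of a solution by polynomially many candidates (Theorem 2). It applies to every compact class of strongly stochastically transitive matrices that is closed under copying items. The second step searches the candidates by dynamic programming. For semiorders, this requires breaking the long chain of interactions. We also carry out the second step for mixtures of a fixed number of bucket orders with a common linear extension, and for Bradley–Terry models with bounded strengths.

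Section 2 defines the problem, and Section 3 gives basic properties and the hardness results. Section 4 constructs the candidates. Section 5 treats semiorders and Section 6 the other two models. Sections 7 and 8 discuss earlier work and open questions.

## 2. BASIC DEFINITIONS

Let $M$ be a set of $n\ge2$ items. A *pair order matrix* $C$ has entries in $[0,1]$ with $C_{tu}+C_{ut}=1$. A partial order is represented by the entries $1$, $0$ and $\frac12$ for "before", "after" and "incomparable". The distance used in [10] is $L_1(C,D)=\sum_{t\ne u}|C_{tu}-D_{tu}|$.

We use a slightly more general format. A *precedence matrix* is any $A\in[0,1]^{M\times M}$ with zero diagonal. We write $\|\cdot\|$ for the sum of the absolute values of the entries of a matrix or vector. The precedence matrix of $C$ is $A^C_{tu}=\max(2C_{tu}-1,0)$. Splitting $2C_{tu}-1$ into positive and negative parts gives
$$L_1(C,D)=\|A^C-A^D\|.$$
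The precedence matrix of a partial order is the 0–1 matrix of its strict relation, and we identify the two. All inputs are rational.

A *semiorder* is a 0–1 matrix $X$ for which there are utilities $x:M\to\mathbb R$ such that $X_{tu}=1$ if and only if $x(u)-x(t)>1$.

PROBLEM 1. *Given a precedence matrix $A$, find a semiorder $X$ minimizing the loss $\|A-X\|$.*

This includes fitting a pair order matrix. It also includes the median semiorder of a list of relations. If $A_{tu}$ is the fraction of the relations containing $(t,u)$, then the loss is the average symmetric difference from them.

**Example.** Let $M=\{1,\dots,n\}$, with $A_{tu}=1$ when $u-t\ge2$ and $A_{tu}=0$ otherwise. A semiorder fits these data exactly. A bucket order errs on every triple $\{t,t+1,t+2\}$, so its loss is at least $\lfloor n/3\rfloor$.

**Monotone matrices.** A precedence matrix $X$ is *monotone* for a total order $\prec$ if $t\prec u$ implies $X_{tv}\ge X_{uv}$ and $X_{vt}\le X_{vu}$ for all $v$. It is *monotone* if this holds for some total order. Monotone matrices are the precedence matrices of the strongly stochastically transitive pair order matrices [18]. A semiorder is monotone for any order that sorts its utilities. Conversely, every monotone 0–1 matrix is a semiorder by the Scott–Suppes theorem [17], though our proofs do not need this.

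The *profile* $X[u]\in[0,1]^{2n}$ consists of row $u$ and column $u$ of $X$. The *score* of $u$ is $\sigma_X(u)=\sum_v(X_{vu}-X_{uv})$. Any two precedence matrices satisfy
$$|\sigma_X(u)-\sigma_Y(u)|\le\|X[u]-Y[u]\|,\qquad \sum_u\|X[u]-Y[u]\|=2\|X-Y\|.\tag{1}$$
If $X$ is monotone for $\prec$, then $\sigma_X$ is nondecreasing along $\prec$, and
$$\|X[t]-X[u]\|=|\sigma_X(t)-\sigma_X(u)|.\tag{2}$$
The *initial sets* of $X$ are the sets $\{u:\sigma_X(u)\le a\}$ for $a\in\mathbb R$.

**Models.** For a map $f:M\to M$, let $X^f_{tu}=X_{f(t)f(u)}$. Thus each item $u$ becomes a copy of $f(u)$. A *model* is a nonempty compact set $\mathcal K$ of monotone matrices such that $X^f\in\mathcal K$ for every $X\in\mathcal K$ and every $f$. Semiorders form a model, as do bucket orders. We write $\mathrm{OPT}=\min_{X\in\mathcal K}\|A-X\|$.

## 3. PROPERTIES OF THE MODEL

**Equal scores.** Items with the same score can be given the same parameters.

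OBSERVATION 1. *Let $Y$ be monotone, and let $g$ send all items with the same score to one of those items. Then $Y^g=Y$. If $x(t)\le x(u)$ always implies $\sigma_Y(t)\le\sigma_Y(u)$, then every set $\{u:x(g(u))\le a\}$ is an initial set of $Y$.*

PROOF. By (2), items with equal scores have equal profiles, so $Y^g=Y$. The items in the image of $g$ have distinct scores, so $x$ and $\sigma_Y$ order them in the same way. □

**Re-sorting.** Sorting by approximate scores does little damage.

LEMMA 1. *Let $X$ be monotone for $\prec$, and let $\tau:M\to\mathbb R$ be nondecreasing along a total order $\prec'$. Take disjoint sets of items with union $S$. Within each set, let $g$ send the $j$th item under $\prec'$ to the $j$th item under $\prec$. Let $g$ fix all other items. Then*
$$\|X-X^g\|\le2\sum_{u\in S}|\sigma_X(u)-\tau(u)|.$$

PROOF. Permute first the rows and then the columns. Since $g$ is a bijection, (2) gives
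$$\|X-X^g\|\le\sum_{u\in S}|\sigma_X(u)-\sigma_X(g(u))|.$$
Matching two lists of numbers in sorted order minimizes the sum of absolute differences. Hence $\sum_{S}|\tau(u)-\sigma_X(g(u))|\le\sum_S|\tau(u)-\sigma_X(u)|$. The triangle inequality finishes the proof. □

Fix a *reference order* that sorts the items by $\sigma_A$. Let $Z$ minimize $\|A-Z\|$ among the matrices monotone for this order. Computing $Z$ is a linear program.

LEMMA 2. *Every monotone $X$ satisfies $\|A-Z\|\le5\|A-X\|$.*

PROOF. Apply Lemma 1 to the single set $M$, with $\tau=\sigma_A$ and $\prec'$ the reference order. Then $X^g$ is monotone for the reference order, and $\|X-X^g\|\le4\|A-X\|$ by (1). □

**Layers.** Semiorders can be assembled from local pieces.

LEMMA 3. *Let $L_0,\dots,L_r$ be disjoint, possibly empty sets covering $M$. For $i<r$, let $\prec_i$ be a total order on $L_i\cup L_{i+1}$, and suppose that $\prec_{i-1}$ and $\prec_i$ agree on $L_i$. Let $t\in L_i$ precede $u\in L_j$ when $j\ge i+2$, or when $j=i+1$ and $t\prec_i u$. This relation is a semiorder.*

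PROOF. One layer at a time, choose numbers $\varphi(u)\in(0,1)$ that increase strictly along each $\prec_i$. The agreement on shared layers makes this possible. Set $x(u)=i+\varphi(u)$ for $u\in L_i$. □

**Hardness.** We use three published results. A *chain graph* is a bipartite graph in which the neighborhoods on one side are nested. It is NP-hard to turn a bipartite graph into a chain graph on the same sides with the fewest edge changes [8]. Unless P = NP, there is no PTAS for minimum vertex cover in cubic graphs [4] or for maximum cut [11].

THEOREM 1. *Let the input be a pair order matrix.*

*(a) Finding the closest semiorder is NP-hard, even for entries in $\{0,\frac12,1\}$.*

*(b) Unless P = NP, finding the closest partial order has no PTAS.*

*(c) Unless P = NP, finding the closest monotone matrix has no PTAS.*

PROOF. Each matrix $A$ below has $A_{tu}A_{ut}=0$, so it comes from a pair order matrix.

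(a) Given a bipartite graph with sides $U$ and $W$, let $A$ consist of its edges directed from $U$ to $W$. Restricting a semiorder to $U\times W$ gives a chain graph and does not increase the loss. Conversely, every chain graph is a semiorder. Order $W$ so that each neighborhood is a final segment, insert each vertex of $U$ just before its neighborhood, and apply Lemma 3.

(b) Take a cubic graph $\Gamma$ with $m$ edges and vertex cover number $c\ge m/3$, and orient its edges arbitrarily. Build a tripartite graph $H$ with vertices $x_v,y_v$ for each vertex $v$, and $z_e$ for each edge $e$. For $e=(u,v)$, join every two vertices at distance at most two in the sequence $x_u,y_u,z_e,x_v,y_v$.

The triangles of $H$ are exactly the three consecutive triples of each sequence. The edges $x_uz_e$, $y_ux_v$ and $z_ey_v$ each lie in only one triangle, so a set of edges meeting all triangles need not use them. Meeting all triangles is therefore the vertex cover problem for $\Gamma$ with each edge subdivided twice. Its optimum is $c+m$.

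Let $A$ contain $(x,y)$ and $(y,z)$ when they are edges of $H$, and $(x,z)$ when it is not an edge of $H$. Each triangle of $H$ violates transitivity, so a partial order must change one of its three pairs. Conversely, changing the pairs of any set of edges that meets all triangles gives a partial order. The optimal loss is thus $c+m\le4c$, and a $(1+\varepsilon)$-approximation yields a vertex cover of size at most $(1+4\varepsilon)c$.

(c) An assignment of bits to vertices *cuts* an arc $i\to j$ if it gives $i$ the bit 1 and $j$ the bit 0. Given an instance of maximum cut, make two copies $i',i''$ of each vertex. Replace each edge $ij$ by the cycle $i'\to j'\to i''\to j''\to i'$. The number of cut arcs in this cycle is twice the probability that $ij$ is cut when each vertex takes the bit of a random copy. So maximizing the number of cut arcs has no PTAS, even with at most one arc between any two vertices.

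Take such a digraph on $\{1,\dots,N\}$, with $m$ arcs and optimum $d\ge m/4$. Vertex $i$ becomes a block of two items, whose two possible orders encode its bit. Let $A^0_{tu}=\max(j-i,0)/N$ for $t$ in block $i$ and $u$ in block $j$. For $i<j$, an assignment determines a *corner* in the corresponding $2\times2$ submatrix: the entry from the first item of block $i$ to the last item of block $j$. Obtain $A$ from $A^0$ by adding $\mu=1/(3Nm)$, for each arc, to the entry that is the corner when that arc is cut.

Keeping only the additions for the arcs cut by an optimal assignment gives a monotone matrix of loss $\mu(m-d)$. Conversely, let $X$ be monotone with loss at most $\mu m$. Then $\|X-A^0\|<1/N$, so $X$ is positive wherever $A^0$ is. Its order therefore respects the blocks and defines an assignment. For an uncut arc, $A$ is larger by $\mu$ at the raised entry than at the corner, whereas $X$ is no larger there. Each uncut arc thus costs at least $\mu$.

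Hence the optimal loss is $\mu(m-d)$. For $\varepsilon\le\frac13$, a $(1+\varepsilon)$-approximation yields an assignment cutting at least $(1-3\varepsilon)d$ arcs. □

## 4. THE CANDIDATE ALGORITHM

### 4.1 Description of the algorithm

The algorithm takes $A$, an accuracy $\varepsilon\in(0,1]$, and a rational $T>0$ that serves as an upper bound on the optimal loss. Let $\delta(u)=\|A[u]-Z[u]\|$, and place item $u$ at the point $(\sigma_Z(u),\delta(u))$ in the plane. By (2),
$$\|A[t]-A[u]\|\le\delta(t)+\delta(u)+|\sigma_Z(t)-\sigma_Z(u)|.\tag{3}$$

For each *side* $s=2^jT/n$ with $0\le j\le\lceil\log_2 14n\rceil$, divide the upper half-plane into *squares*
$$[is,(i+1)s)\times[i's,(i'+1)s),\qquad i,i'\in\mathbb Z,\ i'\ge0.$$
We identify a square with its set of items, remembering its side, and we ignore empty squares. A square is *low* if $i'\le3$. By (3), the data profiles in a low square are within $9s$ of one another.

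A low square is *near* a number $a$ if it contains an item $u$ with $|\sigma_Z(u)-a|\le13s$. At most $4\cdot27$ squares of each side are near $a$.

Each low square will be split into a bounded number of *groups* of nearly interchangeable items. For this we embed the profiles in $L^2(\Omega)$, where $\Omega=\{1,\dots,2n\}\times[0,1)$ carries counting measure times length. Let $y_u(j,\theta)=1$ if coordinate $j$ of $A[u]$ exceeds $\theta$, and $y_u(j,\theta)=0$ otherwise. Then
$$\|y_t-y_u\|_2^2=\|A[t]-A[u]\|,\qquad\langle y_t,y_u\rangle=\sum_j\min(A[t]_j,A[u]_j).$$

**Algorithm 1** CANDIDATES$(A,\varepsilon,T)$

1. Compute $Z$ and $\delta$. Set $\eta=1/\lceil4225/\varepsilon\rceil$.
2. Split each low square of side $s$ into groups by Lemma 4 below, using the vectors $y_u$ and $D=25s$.
3. Return the family $\mathcal F$ of all sets
$$\bigl(\{u:\sigma_Z(u)\le a\}\cup U^+\bigr)\setminus U^-,$$
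where $a\in\mathbb R$, and $U^+$ and $U^-$ are unions of groups of squares near $a$.

The choices in step 3 change only at the $O(n\log n)$ values $a=\sigma_Z(u)$ and $a=\sigma_Z(u)\pm13s$. It suffices to try these values and one point from each remaining interval.

### 4.2 Theoretical results

The algorithm is not told which model is being fitted. One family serves them all.

THEOREM 2. *Algorithm 1 returns at most $n^{c(\varepsilon)}$ sets, where $c(\varepsilon)=2^{\mathrm{poly}(1/\varepsilon)}$. Its running time is $n^{c(\varepsilon)}$ times a polynomial in the input length. Every model with $\mathrm{OPT}\le T$ contains a matrix $Y$ such that*
$$\|A-Y\|\le\mathrm{OPT}+\varepsilon T$$
*and all initial sets of $Y$ belong to $\mathcal F$.*

We first construct the groups. The following is a weak regularity lemma in the manner of Frieze and Kannan [9]. Its error depends on the diameter of the vectors and not on their dimension.

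LEMMA 4. *Let $1/\eta$ be a positive integer, and let the vectors $y_u\in L^2(\Omega)$, $u\in Q$, have pairwise squared distances at most $D$. From their inner products one can compute, in polynomial time, a partition of $Q$ into at most*
$$m(\eta)=(3\eta^{-2})^{\eta^{-8}}+2/\eta$$
*groups with the following properties.*

*(i) Each group is a singleton or has at most $\eta|Q|$ items.*

*(ii) Let $\bar y_u$ be the mean of the vectors in the group of $u$. If the functions $z_u:\Omega\to[0,1]$, $u\in Q$, are totally ordered pointwise and have pairwise $L^1$ distances at most $D$, then*
$$\Bigl|\sum_{u\in Q}\langle y_u-\bar y_u,z_u\rangle\Bigr|\le3\eta|Q|D.$$

PROOF. Put $\gamma=\eta^4$. Translate the vectors so that one of them is zero, giving $\|y_u\|_2^2\le D$. Maintain a subspace $E$, initially $\{0\}$, and let $r_u$ be the component of $y_u$ orthogonal to $E$. While some $v$ satisfies
$$\sum_u\langle r_u,r_v\rangle^2>\gamma^2|Q|D^2,$$
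add $r_v$ to $E$. This decreases $\sum_u\|r_u\|_2^2$ by more than $\gamma^2|Q|D$, so the process ends with $\dim E\le\gamma^{-2}$.

At the end, the Gram matrix of the $r_u$ has Frobenius norm at most $\gamma|Q|D$. The same bound holds for its largest eigenvalue. Hence $\sum_u\langle r_u,z\rangle^2\le\gamma|Q|D\|z\|_2^2$ for every $z$.

Among the projections $y_u-r_u$, choose a maximal set with pairwise distances greater than $\sqrt{\gamma D}$. Comparing volumes in $E$ shows that it has at most $(1+2/\sqrt\gamma)^{\dim E}$ points. Assign to each $u$ a chosen point $c_u$ within $\sqrt{\gamma D}$ of its projection. Cut the items assigned to each point into groups of size $\max(1,\lfloor\eta|Q|\rfloor)$ and at most one smaller group. There are at most $2/\eta$ groups of full size. This proves (i) and the bound on the number of groups.

The point $c_u$ is constant on each group, and the mean minimizes squared deviation. So, for every $z$,
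$$\sum_u\langle y_u-\bar y_u,z\rangle^2\le\sum_u\langle y_u-c_u,z\rangle^2\le4\gamma|Q|D\|z\|_2^2.\tag{4}$$

For (ii), subtract the least of the $z_u$ from all of them. This leaves the sum unchanged because $\sum_u(y_u-\bar y_u)=0$. The integrals of the $z_u$ now lie in $[0,D]$, and their $L^1$ distances are the differences of their integrals.

Divide $[0,D]$ into $\eta^{-2}$ equal intervals and select one function from each occupied interval. Let $z'_u$ be the function selected for the interval of $z_u$. All values lie in $[0,1]$, so $\|z_u-z'_u\|_2^2\le\eta^2D$ and $\|z'_u\|_2^2\le D$.

Since $\|y_u-\bar y_u\|_2^2\le D$, replacing each $z_u$ by $z'_u$ changes the sum by at most $\eta|Q|D$. Apply Cauchy–Schwarz, and then apply (4) once for each selected function:
$$\sum_u|\langle y_u-\bar y_u,z'_u\rangle|\le\bigl(|Q|\cdot\eta^{-2}\cdot4\gamma|Q|D^2\bigr)^{1/2}=2\eta|Q|D.\qquad\square$$

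PROOF OF THEOREM 2. For each $a$, the squares near $a$ have $O(m(\eta)\log n)$ groups in total. This gives the bounds on size and time.

Fix a model with $\mathrm{OPT}\le T$ and an optimal matrix $X$ in it. Put
$$e(u)=\|A[u]-X[u]\|,\qquad h(u)=\delta(u)+e(u)+T/n.$$
By (1) and Lemma 2,
$$|\sigma_X(u)-\sigma_Z(u)|\le h(u),\qquad\sum_uh(u)\le13T.\tag{5}$$

**Step 1: similar items have similar errors.** Replacing an item $u$ by a copy of $v$ keeps $X$ in the model and changes only row and column $u$. Their new loss is at most $\|A[u]-X[v]\|$. Optimality therefore gives
$$e(u)\le e(v)+\|A[u]-A[v]\|.\tag{6}$$

**Step 2: choosing a scale for each item.** Call a square of side $s$ *fine* if $s\le h(u)$ for all its items. Every square of the smallest side is fine. By (5), no square of the largest side is. For each item, take the largest fine square containing it, and call these squares *leaves*. The grids are nested, so the leaves partition $M$. If $s_Q$ denotes the side of $Q$, then
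$$\sum_{\text{leaves }Q}|Q|s_Q\le13T.\tag{7}$$

Let $Q$ be a leaf of side $s$ and let $u\in Q$. The enclosing square of side $2s$ is not fine, so it contains an item $v$ with $h(v)<2s$. Thus $\delta(u)<\delta(v)+2s<4s$. In particular $Q$ is low, and the algorithm has split it into groups.

By (6) and (3), $e(u)\le e(v)+\delta(u)+\delta(v)+2s$. It follows that
$$h(u)\le2\delta(u)+h(v)+2s<12s.\tag{8}$$
Together with (2) and (5), this gives
$$\|X[t]-X[u]\|\le25s\qquad\text{for all }t,u\in Q.\tag{9}$$

**Step 3: collapsing the groups.** The groups of the leaves partition $M$. Choose a uniformly random representative from each, independently, and let $f$ send each item to the representative of its group. We bound the expected loss of $X^f$.

For each pair $(t,u)$, including $t=u$, let $t'$ and $u'$ be independent uniform members of the groups of $t$ and $u$. Define
$$\Lambda=\sum_{t,u}\mathbb E\,|A_{tu}-X_{t'u'}|.$$
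If $t$ and $u$ lie in different groups, then $(f(t),f(u))$ has the same distribution as $(t',u')$. If they lie in the same group, then $X^f_{tu}=0$, and $A_{tu}\le|A_{tu}-X_{t'u'}|+X_{t'u'}$. Hence
$$\mathbb E\,\|A-X^f\|\le\Lambda+\sum_{\text{groups }K}\ \sum_{t,u\in K}X_{tu}.\tag{10}$$

To bound the last term, let $b$ and $b'$ be the first and last items of a leaf $Q$ in an order for which $X$ is monotone. For $t,u\in Q$, we have $X_{tu}\le X_{bu}$ and $X_{b'u}\le X_{uu}=0$. So $\sum_{u\in Q}X_{bu}\le25s_Q$ by (9). Singleton groups contribute zero. By Lemma 4(i), the other groups of $Q$ contribute at most $25\eta|Q|s_Q$ in total.

To bound $\Lambda$, let $A^\theta$ and $X^\theta$ be the 0–1 matrices marking the entries greater than $\theta$. Let $P$ be the symmetric matrix that averages over groups. Since $|\alpha-\beta|=\alpha+\beta-2\min(\alpha,\beta)$, and averaging preserves the sum of the entries of $X$,
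$$
\begin{aligned}
\Lambda-\|A-X\|&=2\int_0^1\langle A^\theta,X^\theta-PX^\theta P\rangle\,d\theta\\
&=2\int_0^1\langle(I-P)A^\theta,X^\theta\rangle\,d\theta+2\int_0^1\langle A^\theta(I-P),PX^\theta\rangle\,d\theta.
\end{aligned}
$$

Each of the last two integrals has the form $\sum_u\langle y_u-\bar y_u,z_u\rangle$:

- In the first, $z_u(\cdot,\theta)$ is row $u$ of $X^\theta$ on the row coordinates and zero on the column coordinates.
- In the second, it is column $u$ of $PX^\theta$ on the column coordinates and zero on the row coordinates.

In both cases the $z_u$ take values in $[0,1]$. They are totally ordered pointwise, because $X$ is monotone and averaging preserves inequalities. Within a leaf $Q$, their $L^1$ distances are at most $25s_Q$, by (9) and because averaging does not increase $L^1$ distances.

By Lemma 4(ii), each leaf contributes at most $75\eta|Q|s_Q$ to each integral. Now (10) and (7) give
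$$\mathbb E\,\|A-X^f\|\le\mathrm{OPT}+(4\cdot75+25)\eta\cdot13T\le\mathrm{OPT}+\varepsilon T.$$
Fix an $f$ whose loss is at most this expectation, and put $Y=X^f$. Then $Y$ belongs to the model.

**Step 4: the initial sets are candidates.** If $\sigma_X(f(t))\le\sigma_X(f(u))$, then monotonicity and (2) give $\sigma_Y(t)\le\sigma_Y(u)$. So every initial set of $Y$ has the form
$$I_a=\{u:\sigma_X(f(u))\le a\}.$$

For $u$ in a leaf of side $s$, (5) and (8) give $|\sigma_X(f(u))-\sigma_Z(u)|<13s$. Thus $I_a$ agrees with $\{u:\sigma_Z(u)\le a\}$ on every leaf that is not near $a$. Each group of a leaf near $a$ lies wholly inside or wholly outside $I_a$. Put the former groups in $U^+$ and the latter in $U^-$. This exhibits $I_a$ as a member of $\mathcal F$. □

## 5. FINDING SEMIORDERS

We first remove the need to know $T$.

LEMMA 5. *Suppose that, for every fixed $\varepsilon$, a polynomial-time algorithm takes $A$ and a positive $T\ge\mathrm{OPT}$ and returns a member of a model with loss at most $\mathrm{OPT}+\varepsilon T$. Suppose also that this loss is rational, with length polynomial in the length of $A$. Then the model has a PTAS.*

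PROOF. Take $\varepsilon<\frac12$ and start with $T=n^2$. Run the algorithm, and let $\ell$ be the loss obtained. If $0<\ell\le T/2$, repeat with $T=\ell$. The bound on the length of $\ell$ allows only polynomially many repetitions. At the end, either $\ell=0$ or $\ell\le\mathrm{OPT}+2\varepsilon\ell$. □

THEOREM 3. *For every $\varepsilon\in(0,1]$, a deterministic algorithm solves Problem 1 within a factor $1+\varepsilon$. Its running time is $n^{2^{\mathrm{poly}(1/\varepsilon)}}$ times a polynomial in the input length.*

The candidates alone do not give a dynamic program. The order inside a layer matters to both neighboring layers, and there are too many such orders to remember. We therefore force every $p$th layer into the reference order, and sweep all the layers between two such layers simultaneously.

PROOF. Let $T\ge\mathrm{OPT}$ be positive, compute $\mathcal F$, and put $p=\lceil28/\varepsilon\rceil$. By Lemma 5, it suffices to find a semiorder with loss at most $\mathrm{OPT}+2\varepsilon T$.

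Give the pair $(t,u)$ the weight $w_{tu}=1-2A_{tu}$, and let $w(U,W)$ be the total weight of $U\times W$. The loss of a semiorder is $\|A\|$ plus the total weight of its pairs.

**The dynamic program.** A *slab* is a chain $F_0\subseteq\dots\subseteq F_{p+1}$ of sets in $\mathcal F$. Its layers are $L_i=F_{i+1}\setminus F_i$ for $0\le i\le p$. A *state* of the slab is a tuple $(S_0,\dots,S_p)$ with $S_i\subseteq L_i$ such that:

- $S_0$ and $S_p$ are prefixes of $L_0$ and $L_p$ in the reference order;
- $F_i\cup S_i\in\mathcal F$ for $0<i<p$.

A step passes from one state to another by enlarging a single $S_i$ to $S'_i$. Its price is $w(S'_i\setminus S_i,\ L_{i+1}\setminus S_{i+1})$ if $i<p$, and zero if $i=p$. A *sweep* is a sequence of steps from $(\emptyset,\dots,\emptyset)$ to $(L_0,\dots,L_p)$.

A sweep lists the items of the slab in the order in which they are added, using the reference order within a step. Its price is the total weight of the pairs $(t,u)\in L_i\times L_{i+1}$, $i<p$, with $t$ listed before $u$. Define the price of the slab as the price of its cheapest sweep plus
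$$\sum_{i=0}^{p-1}w(L_i,\ M\setminus F_{i+2}).$$

Regard each slab as an arc from the node $(F_0,F_1)$ to the node $(F_p,F_{p+1})$. Loops have only empty layers and price zero, and we discard them. The algorithm finds a cheapest path from $(\emptyset,\emptyset)$ to $(M,M)$.

This graph and the state graphs are acyclic, so negative prices cause no difficulty. There are at most $|\mathcal F|^{p+2}$ slabs, each with at most $(|\mathcal F|+n+1)^{p+1}$ states. This gives the running time.

**Every path gives a semiorder.** Consecutive slabs share one layer, and both of their sweeps list it in the reference order. The sweeps therefore supply orders $\prec_i$ satisfying Lemma 3. Each pair $(t,u)$ of the resulting semiorder is priced exactly once, in the slab where $t$ lies in one of $L_0,\dots,L_{p-1}$. The loss is thus $\|A\|$ plus the price of the path.

**Some path is nearly optimal.** Let $Y$ be the semiorder given by Theorem 2. By Observation 1, it has utilities $x$ such that every set $\{u:x(u)\le a\}$ lies in $\mathcal F$. For integers $i$, define
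$$F_i=\{u:x(u)\le i\},\qquad L_i=F_{i+1}\setminus F_i.$$

We have $\|Y-Z\|\le\|Y-A\|+\|A-Z\|\le7T$. So $\sum_u|\sigma_Y(u)-\sigma_Z(u)|\le14T$ by (1). For some residue modulo $p$, the layers with that residue contribute at most $14T/p$ to this sum. Call these layers *anchors*.

Apply Lemma 1 to $Y$ and the anchors, with $\prec$ sorting $x$, with $\prec'$ the reference order, and with $\tau=\sigma_Z$. The resulting semiorder $Y^g$ satisfies
$$\|A-Y^g\|\le\mathrm{OPT}+\varepsilon T+28T/p\le\mathrm{OPT}+2\varepsilon T.$$
Its utilities $x'=x\circ g$ have the same layers as $x$. They equal $x$ outside the anchors. Within an anchor, they are nondecreasing along the reference order.

Cut the layers into slabs at the anchors, starting and ending with empty anchors beyond the range of $x$. Define the *phase* of $u\in L_i$ as $x'(u)-i\in(0,1]$. In $Y^g$, an item $t\in L_i$ precedes $u\in L_j$ exactly when $j\ge i+2$, or when $j=i+1$ and $t$ has strictly smaller phase.

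Sweep each slab by increasing phase. Add items with the same layer and phase in one step, and break ties between layers in favor of the later layer. In an anchor, the sets reached are prefixes in the reference order. In any other layer, $F_i\cup S_i$ has the form $\{u:x(u)\le a\}$ and so lies in $\mathcal F$. These sweeps are therefore valid, and they describe exactly $Y^g$. The cheapest path is at least as good. □

## 6. APPLICATIONS TO OTHER MODELS

### 6.1 Mixtures of bucket orders

Suppose that several groups of viewers agree on an underlying ranking but put their grade boundaries in different places. Call bucket orders $B_1,\dots,B_k$ *concordant* if they have a common linear extension. Their boundaries need not be nested.

THEOREM 4. *For every fixed $k$, there is a deterministic PTAS for minimizing $L_1(C,\sum_i\lambda_iC^{B_i})$ over concordant bucket orders $B_1,\dots,B_k$ and weights $\lambda_i\ge0$ with sum 1. Here $C^{B_i}$ is the pair order matrix of $B_i$.*

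PROOF. Let $A=A^C$. By concordance, the precedence matrix of the mixture is $\sum_i\lambda_iB_i$. These matrices form a model. Apply Theorem 2, and then Observation 1 with $x$ the position in the common linear extension. We obtain a mixture with loss at most $\mathrm{OPT}+\varepsilon T$, together with a chain in $\mathcal F$ that contains every union of initial buckets of every $B_i$.

With the $B_i$ fixed, the loss is linear in $\lambda$ on each cell cut from the simplex by the hyperplanes $\sum_{i\in S}\lambda_i=A_{tu}$, where $S\subseteq\{1,\dots,k\}$. Some vertex of a cell is optimal. There are at most $(2^kn^2+k)^{k-1}$ such vertices, and they do not depend on the $B_i$. We try them all.

For given $\lambda$, use states $(F;G_1,\dots,G_k)$ of sets in $\mathcal F$. Here $F$ holds the items placed so far, and $G_i$ holds those before the current bucket of $B_i$. A step chooses $F'\supsetneq F$ in $\mathcal F$ and $G'_i\in\{G_i,F\}$ for each $i$. Its price is
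$$\sum_{t\in F}\ \sum_{u\in F'\setminus F}\Bigl(\Bigl|A_{tu}-\sum_{i:\,t\in G'_i}\lambda_i\Bigr|-A_{tu}\Bigr).$$
Each path from the all-empty state to a state with $F=M$ describes a concordant mixture, whose loss is $\|A\|$ plus the price of the path. The bucket orders obtained above arise from such a path. A shortest path computation and Lemma 5 finish the proof. □

The case $k=1$ is the problem of [10].

### 6.2 Bradley–Terry models

In the Bradley–Terry model, each item has a strength $\rho_u>0$, and $t$ precedes $u$ with probability $D^\rho_{tu}=\rho_t/(\rho_t+\rho_u)$. The $L_1$ loss is not convex in the strengths.

THEOREM 5. *For every fixed rational $\kappa\ge1$, there is a deterministic PTAS for minimizing $L_1(C,D^\rho)$ over $\rho\in[1,\kappa]^M$.*

PROOF. The precedence matrices of the $D^\rho$ form a model. Apply Theorem 2, and then Observation 1 with $x=-\rho$. We obtain a solution with loss at most $\mathrm{OPT}+\varepsilon T$ for which every set $\{u:\rho_u\ge(1+\varepsilon)^j\}$ lies in $\mathcal F$.

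Only a constant number of values of $j$ matter, so we can try all chains of these sets. The right chain gives numbers $b_u$ with
$$b_u\le\rho_u\le\min(\kappa,(1+\varepsilon)b_u).$$
Subject to these bounds, use linear programming to minimize
$$\sum_{t\ne u}\frac{|C_{tu}(\rho_t+\rho_u)-\rho_t|}{b_t+b_u}.$$
Throughout the feasible region, this objective lies between the true loss and $1+\varepsilon$ times the true loss. The best solution found therefore has loss at most $(1+\varepsilon)(\mathrm{OPT}+\varepsilon T)\le\mathrm{OPT}+3\varepsilon T$. Apply Lemma 5. □

## 7. RELATED WORK

The objective comes from Gionis et al. [10], whose algorithm adapts the pivoting method of Ailon, Charikar and Newman [1]. Recent work gives optimization formulations for bucket orders [2] and studies the fitting of a set of bucket orders [3]. Theorem 4 covers the concordant case of the latter task. Hudry [12] studies the hardness of median orders of various types. Weller et al. [19] prove that editing a digraph to be transitive is NP-hard even for acyclic inputs. Theorem 1(b) also excludes a PTAS.

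The closest algorithmic precedent is the PTAS of Kenyon-Mathieu and Schudy [14] for total orders. The plan of refining a constant-factor solution at many scales is theirs. Karpinski and Schudy [13] use dynamic programming over initial segments close to those of an approximate ranking, obtaining exact subexponential algorithms. Lemmas 1 and 2 follow the idea of ranking by wins, analyzed by Coppersmith, Fleischer and Rudra [7].

Lemma 4 adapts weak regularity [9], and the choice of anchors is Baker's shifting technique [5]. The layers of Lemma 3 correspond to a known decomposition of unit interval graphs [15]. The leaves are a standard dyadic stopping-time construction, and (6) is a Zykov-type symmetrization argument. The new step is to use (6) to control the unknown scale of each item. This produces a polynomial family of initial sets that is independent of the model.

Shah et al. [18] study the statistical estimation of strongly stochastically transitive matrices under independent noise. Our guarantees concern the loss on arbitrary data. For the symmetric counterpart, Robinson matrices, Chepoi and Seston [6] give a constant-factor approximation in the $L_\infty$ norm.

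## 8. CONCLUSIONS

Semiorders can be fitted to arbitrary pairwise data within any fixed factor greater than one. Unless P = NP, this is impossible for all partial orders and for all monotone matrices. Theorem 2 reduces the search to polynomially many initial sets for every model in the sense of Section 2.

The running times are far from practical, and we report no experiments. We leave open whether the exponent of $n$ can be made independent of $\varepsilon$. Our proofs also do not cover interval orders or mixtures without a common linear extension, since identity (2) fails for both.
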